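# Price Revelation and the Identification of Learning Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor may hold beliefs about many states and follow many signals, while the econometrician observes a single price. We show that this one price is enough. The agent learns about a finite Markov chain from Brownian signals. The price is an analytic function of her belief and takes different values when she is certain of different states. First, given her prior, the price carries exactly the same information as all the signals together. Second, the law of the price on an arbitrarily short interval identifies the number of states, the number and quality of the signals, the transition rates and the belief process, even when the pricing function is unknown. Both results hold at every admissible parameter value and extend to data on returns. In discrete time, the error in tracking beliefs vanishes with the period length. At a fixed frequency, finitely many price moments locally identify almost every economy with linear pricing and a full set of Gaussian signals.

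## 1 Introduction

Investor learning about a hidden regime accounts for many features of stock prices (David, 1997; Veronesi, 2000; Calvet and Fisher, 2007). The central variable of these models, the investor's belief, is not observed. Calvet and Czellar (2011) ask how an econometrician can track it. They supply a particle filter for the conditional distribution of the belief and an indirect inference estimator for the structural parameters. Neither tool tells us how much the data contain. The distribution targeted by the filter could be diffuse, and the estimator rests on an identification condition that is assumed and then examined by simulation. There is reason for doubt on both counts. The econometrician sees one number at each date, and may not know the preferences that turn beliefs into that number.

Existing results call for data about as rich as the hidden object. In static markets, full revelation is generic when prices have a higher dimension than signals (Allen, 1981). Mattila, Rojas, Krishnamurthy and Wahlberg (2020) recover a hidden Markov model of known dimensions from its complete posterior vectors. Hu and Shum (2012) identify dynamic models with a latent state under injectivity conditions on conditional distributions. Ross (2015) recovers beliefs from a full set of state prices under a restriction on the pricing kernel, whose importance is shown by Borovička, Hansen and Scheinkman (2016).

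This paper proves that a scalar price suffices in the standard continuous-time regime-learning economy. The price reveals every signal that the agent has seen (Theorem 3). Its law identifies the whole learning model, with no parametric form for the pricing function and no knowledge of the number of states or signals (Theorem 4). Under linear pricing, one short sample path already determines the states, the signal quality and the beliefs (Proposition 5). We then derive consequences for return data and for discrete-time economies.

Our starting point is that a price path displays its own variance, the variance of that variance, and so on. This idea is not new. Yor (1979) and Auerhan and Lépingle (1981) use iterated covariations to find the filtrations of quadratic Brownian martingales. Crisan, Kouritzin and Xiong (2009) show that quadratic variation confines a filter to a level set. Collin-Dufresne, Goldstein and Jones (2008) use covariations as observable state variables in affine term structure models. The difficulty is that the sequence of covariations may stop producing information, as it does at once in a linear Gaussian economy. We show that under regime learning it never stops before everything is revealed. The proof combines facts from the geometry of Riemannian submersions (O'Neill, 1967; see also Mendes and Radeschi, 2020) with the behavior of Bayes' rule after extreme news. A separate argument then disentangles beliefs from the unknown pricing function.

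Section 2 defines the economy. Section 3 states the revelation and identification theorems. Section 4 applies them to returns and to discrete time, and Section 5 concludes. Proofs are in the appendix.

## 2 Learning Economies

### 2.1 Information Structure

We keep the three levels of information of Calvet and Czellar (2011), and let time be continuous.

#### 2.1.1 Nature

The state of nature $M_t$ is a Markov chain on $\{1,\dots,d\}$, $d\ge2$, with an arbitrary generator $\Lambda=(\lambda_{ij})$. Let $\mathcal S$ be the open simplex of strictly positive probability vectors, and let $e_1,\dots,e_d$ be its vertices.

#### 2.1.2 Agent

The agent starts from a possibly random belief $\Pi_0\in\mathcal S$, with $\mathbb P(M_0=j\mid\Pi_0)=\Pi_0^j$. She observes the signal
$$dX_t=h_{M_t}\,dt+dZ_t,$$
where $Z$ is a standard Brownian motion in $\mathbb R^n$, independent of $(\Pi_0,M)$.

**Assumption 1 (Signal).** *The vectors $h_1,\dots,h_d\in\mathbb R^n$ are distinct and do not lie in an affine hyperplane.*

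The second condition only removes signals that are pure noise. It implies $n\le d-1$.

Let $\mathcal F_t$ be the filtration generated by $\Pi_0$ and $X$. All filtrations are augmented in the usual way. The belief $\Pi_t^j=\mathbb P(M_t=j\mid\mathcal F_t)$ stays in $\mathcal S$ and solves the equation of Wonham (1964):
$$d\Pi^j_t=(\Pi_t\Lambda)_j\,dt+\Pi^j_t\,[h_j-\bar h(\Pi_t)]\cdot dW_t,\qquad \bar h(\pi)=\sum_j\pi^jh_j. \tag{2.1}$$
The innovation $W_t=X_t-\int_0^t\bar h(\Pi_s)\,ds$ is an $\mathcal F_t$-Brownian motion.

#### 2.1.3 Econometrician

The econometrician observes only the scalar $P_t=Q(\Pi_t)$, which we call the price. Its filtration is $\mathcal G_t$.

**Assumption 2 (Pricing).** *The function $Q$ is real-analytic on $\mathcal S$ and continuous on its closure. The full-information prices $q_j=Q(e_j)$ are distinct.*

Pricing is *linear* if $Q(\pi)=\sum_jq_j\pi^j$. Nothing below requires $P_t$ to be a market price. It can be any action that depends on the belief as in Assumption 2.

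### 2.2 The Signature of the Price

A piece of news $x\in\mathbb R^n$ moves the belief $\pi$ to
$$(\pi\oplus x)^j=\frac{\pi^je^{h_j\cdot x}}{\sum_i\pi^ie^{h_i\cdot x}}.$$
Note that $(\pi\oplus x)\oplus y=\pi\oplus(x+y)$. We call $F_\pi(x)=Q(\pi\oplus x)$ the *response function* of the price.

For a smooth function $f$ on $\mathcal S$, let $\nabla f=(\partial_1f,\dots,\partial_nf)$ be the gradient of $x\mapsto f(\pi\oplus x)$ at $x=0$. Extend $f$ to the positive orthant as a homogeneous function of degree zero. The belief is proportional to the solution of $d\rho^j=(\rho\Lambda)_jdt+\rho^jh_j\cdot dX$, so Itô's formula gives
$$df(\Pi_t)=\nabla f(\Pi_t)\cdot dW_t+\mathcal Lf(\Pi_t)\,dt,\qquad \mathcal Lf=\mathcal Bf+\bar h\cdot\nabla f+\tfrac12\sum_l\partial_l^2f, \tag{2.2}$$
where
$$\mathcal Bf(\pi)=\sum_{i,j}b_{ij}\,\pi^i\frac{\partial f}{\partial\pi^j},\qquad b_{ij}=\lambda_{ij}-\tfrac12|h_j|^2\,1_{\{i=j\}}.$$

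Write $[f,g]=\nabla f\cdot\nabla g$. Starting from a symbol $\bullet$, form a new symbol $[\alpha_1,\alpha_2]$ from any two existing ones. The *brackets* of $Q$ are
$$Q_\bullet=Q,\qquad Q_{[\alpha_1,\alpha_2]}=[Q_{\alpha_1},Q_{\alpha_2}].$$
Brackets other than $Q_\bullet$ are called *proper*. The countable family $\mathsf s(\pi)=(Q_\alpha(\pi))_\alpha$ is the *signature* of $\pi$.

By (2.2), $Q_{[\alpha_1,\alpha_2]}(\Pi_t)$ is the time derivative of the quadratic covariation of $Q_{\alpha_1}(\Pi)$ and $Q_{\alpha_2}(\Pi)$. The first brackets are thus the price, its instantaneous variance, the leverage effect and the variance of the variance. By induction, the econometrician can compute $\mathsf s(\Pi_t)$ from prices on any interval $(t-\varepsilon,t]$ without knowing the model.

## 3 Revelation and Identification

### 3.1 Tracking the Agent

**Theorem 3 (Full Revelation).** *Suppose that Assumptions 1 and 2 hold.*

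*(i) The signal $X$ and the belief $\Pi$ are adapted to the filtration generated by $\Pi_0$ and the price. In particular, $\mathcal G_t=\mathcal F_t$ when $\Pi_0$ is nonrandom.*

*(ii) If pricing is linear, or if $n=d-1$, there is a Borel map $\Psi$, depending only on $(h,Q)$, such that $\Pi_t=\Psi(\mathsf s(\Pi_t))$ almost surely for every $t>0$. In that case $\mathcal G_t=\mathcal F_t$ for any law of $\Pi_0$.*

The theorem places no bound on $n$ or $d$ and excludes no exceptional parameter values. In case (ii), the current belief can be read from the most recent prices without knowledge of the prior or the transition rates.

Neither half of Assumption 2 can simply be dropped. A smooth price that is constant near the prior initially reveals nothing. For ties, take two independent copies of a two-state economy and let the price be the sum of the two beliefs. Exchanging the two signals then changes neither the price path nor the probability law.

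The result also applies to markets with dispersed information. Suppose traders share a prior, each sees part of $X$, and the price that would prevail under pooled information satisfies Assumption 2. That one price then gives every trader the pooled information.

### 3.2 Identification

We now compare two economies and mark the second with primes. They may have different numbers of states and signals, and different pricing functions.

**Theorem 4 (Identification).** *Consider two economies that satisfy Assumptions 1 and 2. In each, suppose that $\Pi_0$ is nonrandom, or that pricing is linear, or that $n=d-1$. If the two prices have the same law on $[0,T]$ for some $T>0$, then $d'=d$ and $n'=n$. Moreover, after a relabeling of the states:*

*(i) $h_j'=Oh_j+c$ for an orthogonal matrix $O$ and a vector $c$;*

*(ii) $\Lambda'=\Lambda$;*

*(iii) $\Pi'$ and $\Pi$ are almost surely the same function of the price path;*

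*(iv) almost surely, $Q'=Q$ on $\{\Pi_t\oplus x:t\le T,\ x\in\mathbb R^n\}$. Hence $Q'=Q$ everywhere if $n=d-1$ or if both functions are linear.*

Rotating or shifting the signal does not affect beliefs, and the price cannot depend on values of $Q$ at beliefs that are never held. The theorem therefore identifies everything that could be identified. Two models with different preferences cannot generate the same price process by attributing different beliefs to the agent.

The idea of the proof is as follows. The signature determines the response function. By (2.2), the drift of that function has a component $\mathcal B$ and a component due to the agent's forecast $\bar h$. As a function of news, the first is a sum of exponentials and the second is bounded. A bounded sum of exponentials is constant, so the two components can be separated. The forecast $\bar h(\pi\oplus x)$ is the gradient of the cumulant generating function of the belief, which is thereby determined.

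This argument uses the drift of the price, and hence the correctness of the agent's model. Under linear pricing, much can be learned without it.

**Proposition 5 (Identification from One Path).** *Consider two economies with linear pricing that satisfy Assumptions 1 and 2. In each, suppose that no $h_j$ is a convex combination of two others with rational weights. If the laws of the two prices on $[0,T]$ are not mutually singular, then $d'=d$ and $n'=n$. After a relabeling, $q_j'=q_j$, $h_j'=Oh_j+c$ as in Theorem 4, and the map $\Psi$ is the same in both economies.*

The added condition holds for almost every $h$, and whenever the $h_j$ are the vertices of a polytope. Theorem 3 and Proposition 5 depend only on null sets. They remain valid when the agent is mistaken, provided the true law of her signals on $[0,T]$ is absolutely continuous with respect to the law she believes in.

## 4 An Asset Pricing Model with Investor Learning

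### 4.1 Specification and Stock Returns

Consider a Lucas tree of the type studied by Veronesi (2000). The log dividend is $\beta\cdot X_t$. The agent consumes the dividend and has power utility with risk aversion $\gamma\ne1$ and discount rate $\delta$. Suppose that the numbers
$$\kappa_j=\delta-(1-\gamma)\beta\cdot h_j-\tfrac12(1-\gamma)^2|\beta|^2$$
are positive. The price-dividend ratio is then linear in the belief, with coefficients $q=(\operatorname{diag}\kappa-\Lambda)^{-1}(1,\dots,1)^\top$. These are rational functions of the parameters, and they are distinct when $\Lambda=0$ and the $\kappa_j$ are distinct. Assumption 2 thus holds outside a null set of parameters.

Empirical work often uses returns and ignores dividends. The cumulative log excess return has the form
$$R_t=\ln\frac{Q(\Pi_t)}{Q(\Pi_0)}+\beta\cdot X_t+\int_0^tc(\Pi_s)\,ds, \tag{4.1}$$
where $c$ is the dividend yield less the interest rate. Returns mix revisions of beliefs with dividend news, but no information is lost.

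**Proposition 6 (Returns).** *Suppose that Assumptions 1 and 2 hold and that $Q$ is positive on the closed simplex. Let $R$ be given by (4.1), for any vector $\beta$ and continuous function $c$. Then $P_t$ is adapted to the filtration of $R$. Theorem 4 remains true when equality of the laws of prices is replaced by equality of the laws of returns, with $Q$ identified up to a positive factor.*

### 4.2 Discrete Time

The *economy with period $\Delta$* has transition matrix $e^{\Delta\Lambda}$ and signals $\Delta h_{M}+\sqrt\Delta\,z$, where the $z$ are independent standard normal vectors. The agent applies Bayes' rule each period. This is a recursive learning economy in the sense of Calvet and Czellar (2011). Let $\Pi^\Delta_t$ and $P^\Delta_t=Q(\Pi_t^\Delta)$ denote the belief and the price at the last date no later than $t$.

We also consider a fixed frequency. Take unit periods, a transition matrix $A$ with positive entries, and signals $h_{M_t}+z_t$ in $\mathbb R^{d-1}$ satisfying Assumption 1. Let pricing be linear with $q_1<\dots<q_d$. Signal quality is described by the positive definite Gram matrix $J$ of $(h_j-h_d)_{j<d}$. The parameter $\theta=(A,J,q)$ ranges over an open convex set $\Theta\subset\mathbb R^p$, with $p=d(3d-1)/2$.

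**Theorem 7 (Discrete-Time Economies).**

*(i) Under Assumptions 1 and 2, with $\Pi_0$ nonrandom, for every $t>0$,*
$$\lim_{\Delta\to0}\mathbb E\,\big|\Pi^\Delta_t-\mathbb E(\Pi^\Delta_t\mid P^\Delta_s,\ s\le t)\big|^2=0.$$

*(ii) For every $d\ge2$, there are $p$ stationary moments of the form $\mathbb E_\theta(P_{t_1}\cdots P_{t_k})$ whose Jacobian with respect to $\theta$ is nonsingular outside a closed subset of $\Theta$ of measure zero.*

By part (i), the distribution of beliefs that a particle filter targets concentrates on the true belief as the period shortens. By part (ii), an exactly identified auxiliary estimator exists whose binding function satisfies the rank condition of indirect inference at almost every parameter.

## 5 Conclusion

In a regime-learning economy with Brownian signals, one price reveals what the agent knows, and its law identifies how she learns. Beliefs can be separated from preferences without a parametric model of the latter.

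The results have limits. Exact revelation is a continuous-time property. We give no rate of convergence, and even the variance of the variance is estimated slowly (Vetter, 2015). At a fixed frequency, we prove only local identification for almost every parameter. Finally, our signals have constant covariance. This covers the noisy signals on volatility components in Calvet and Czellar (2011), but not their additional channel of learning from the size of dividend shocks. Global identification at a fixed frequency, and more general signals, remain open.

## Appendix A. Full Revelation (Section 3.1)

### A.1 Preliminary Results

Let $F$ be a real-analytic function on $\mathbb R^n$. Define its brackets $F_\alpha$ with the ordinary gradient, and set
$$H(x)=\operatorname{span}\{\nabla F_\alpha(x)\},\qquad k=\max_x\dim H(x).$$
Call $x$ *generic* if $\dim H(x)=k$. By analyticity, generic points form an open set with a null complement.

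A *class* is a level set of the whole family $(F_\alpha)$. Inner products of the gradients are themselves brackets, so $\dim H$ is constant on classes. Near a generic point, every bracket is a smooth function of $k$ brackets with independent gradients. A class of generic points is therefore a closed submanifold with normal space $H$.

**Lemma A1.** *Let $F$ and $F'$ be real-analytic on $\mathbb R^n$ and $\mathbb R^{n'}$. Suppose that the proper brackets of $F$ at $x$ equal those of $F'$ at $x'$. Then there is a linear isometry $O$ from $H(x)$ onto $H'(x')$ such that $O\nabla F_\alpha(x)=\nabla F'_\alpha(x')$ and*
$$F_\alpha(x+v)-F_\alpha(x)=F'_\alpha(x'+Ov)-F'_\alpha(x')\qquad\text{for all }v\in H(x)\text{ and all }\alpha.$$

**Proof.** The two families of gradients have the same Gram matrix, which gives $O$.

Let $f,g_1,\dots,g_m$ be linear combinations of brackets. We claim that for $m\ge1$, the function $D^mf(\nabla g_1,\dots,\nabla g_m)$ is a linear combination of proper brackets, with coefficients that do not depend on $F$ or $n$. This is clear for $m=1$. Put $T_m=D^mf(\nabla g,\dots,\nabla g)$. Since $D^2g\,\nabla g=\frac12\nabla[g,g]$,
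$$T_{m+1}=[T_m,g]-\tfrac m2\,D^mf(\nabla[g,g],\nabla g,\dots,\nabla g).$$
The claim follows by induction and polarization.

Now write $v=\nabla g(x)$. The functions $s\mapsto F_\alpha(x+sv)$ and $s\mapsto F'_\alpha(x'+sOv)$ have the same derivatives of all positive orders at zero. Both are analytic on $\mathbb R$, so they differ by a constant. *Q.E.D.*

**Lemma A2.** *Let $x$ be generic and let $\mathcal C$ be a class of generic points.*

*(a) If $y$ is a point of $\mathcal C$ nearest to $x$, then $y-x\in H(x)$.*

*(b) If $x'$ is in the class of $x$, then $\operatorname{dist}(x',\mathcal C)=\operatorname{dist}(x,\mathcal C)$.*

**Proof.** The vector $v=x-y$ is normal to $\mathcal C$ at $y$, so $v=\nabla g(y)$ for a linear combination $g$ of brackets. By Lemma A1, the map $\Phi_s(u)=u+s\nabla g(u)$ sends classes into classes. For small $s$, the point $y+sv$ is generic and $D\Phi_s(y)$ is invertible. Hence $D\Phi_s(y)$ maps $H(y)^\perp$ onto $H(y+sv)^\perp$. For $w\in H(y)^\perp$,
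$$v\cdot D\Phi_s(y)w=v\cdot w+\tfrac s2\nabla[g,g](y)\cdot w=0.$$
So $v\in H(y+sv)$ for small $s$.

It follows that the exterior product of $v$ with the gradients of any $k$ brackets at $y+sv$ vanishes for small $s$. By analyticity it vanishes at $s=1$. Choosing $k$ gradients that span $H(x)$ proves (a).

By (a) and Lemma A1, the point $x'+O(y-x)$ lies in $\mathcal C$. Thus $\operatorname{dist}(x',\mathcal C)\le\operatorname{dist}(x,\mathcal C)$, and (b) follows by symmetry. *Q.E.D.*

### A.2 Extreme News

Let $\mathcal V$ be the set of states $j$ for which $h_j$ is a vertex of the polytope $\operatorname{conv}\{h_1,\dots,h_d\}$. For $j\in\mathcal V$, define the open convex cone
$$C_j=\{u:\ h_j\cdot u>h_i\cdot u\text{ for all }i\ne j\}.$$
These cones cover $\mathbb R^n$ up to finitely many hyperplanes. A point outside $C_j$ lies in the closure $\bar C_i$ of another cone. If $\nu$ is the outer unit normal of a facet, the intersection of the $\bar C_j$ over the vertices of that facet is the ray $\mathbb R_+\nu$. The facet normals span $\mathbb R^n$.

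Say that $x$ is *$a$-deep* in $C_j$ if the open ball of radius $a$ around $x$ lies in $C_j$. Then $(h_j-h_i)\cdot x\ge a|h_j-h_i|$ for all $i\neq j$. So $\pi\oplus x\to e_j$ and $F_\pi(x)\to q_j$ as the depth goes to infinity. In particular, for $u\in C_j$ and any $x$,
$$\lim_{s\to\infty}F_\pi(x+su)=\ell(u):=q_j. \tag{A.1}$$
The function $\ell$ is defined almost everywhere and does not depend on $\pi$.

**Lemma A3.** *Fix $\pi\in\mathcal S$ and let $F=F_\pi$.*

*(a) $F$ has no nonzero period. In particular, the vectors $\nabla F(y)$, $y\in\mathbb R^n$, span $\mathbb R^n$.*

*(b) If $O$ is orthogonal and $\ell\circ O=\ell$ almost everywhere, then $O=I$.*

*(c) $H(x)=\mathbb R^n$ at every generic point $x$.*

**Proof.** (a) If $w$ is a period, taking $s$ through the integers in (A.1) gives $\ell(u+w)=\ell(u)$ almost everywhere. The $q_j$ are distinct, so $\bar C_j+w\subset\bar C_j$. Hence $w\in\bar C_j$ for every $j\in\mathcal V$, which forces $w=0$. A vector orthogonal to all the gradients would be a period.

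(b) The map $O$ sends each $\bar C_j$ into itself. It therefore fixes every facet normal.

(c) Choose disjoint open intervals $U_j\ni q_j$. Choose $a$ such that $F\in U_j$ at all points that are $a$-deep in $C_j$. There is a constant $K$ such that, for all $j$ and all $b>0$, every point of $\bar C_j$ lies within $Kb$ of a generic point that is $b$-deep in $C_j$.

*Step 1. If $z$ is generic and $(K+1)a$-deep in $C_j$, its class lies in $C_j$.* Suppose instead that the class contains $z'\in\bar C_i$ with $i\ne j$. Within $Ka$ of $z'$ there is a generic point $u'$ with $F(u')\in U_i$. By Lemma A2(b), the class of $u'$ contains a point $u$ within $Ka$ of $z$. This point is $a$-deep in $C_j$, so $F(u)\in U_j$. That contradicts $F(u)=F(u')$.

*Step 2. If $y$ and $y'$ are generic and in the same class, then*
$$|\operatorname{dist}(y',C_j)-\operatorname{dist}(y,C_j)|\le K(K+1)a\qquad\text{for all }j\in\mathcal V. \tag{A.2}$$
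Indeed, there is a point $z$ as in Step 1 within $\operatorname{dist}(y,C_j)+K(K+1)a$ of $y$. The class of $z$ lies in $C_j$ and is equally distant from $y$ and $y'$. Exchanging $y$ and $y'$ gives the other inequality.

*Step 3.* Fix a generic $x$ and a facet normal $\nu$. For each integer $m$, take a generic point within distance one of $m\nu$, and let $y_m$ be a point of its class nearest to $x$. By (A.2),
$$\operatorname{dist}(y_m,C_j)=m\operatorname{dist}(\nu,C_j)+O(1).$$
Applied to a vertex outside the facet, this shows that $|y_m|\to\infty$. Applied to the vertices of the facet, it shows that every limit point of $y_m/|y_m|$ lies in $\mathbb R_+\nu$. Hence $(y_m-x)/|y_m|\to\nu$. By Lemma A2(a), $\nu\in H(x)$. The facet normals span $\mathbb R^n$, which proves (c). *Q.E.D.*

Call a belief $\pi$ *regular* if the vectors $\nabla Q_\alpha(\pi)$ span $\mathbb R^n$. We have $Q_\alpha(\pi\oplus x)=(F_\pi)_\alpha(x)$. By Lemma A3(c), for every $\pi$, the belief $\pi\oplus x$ is regular for almost every $x$.

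**Lemma A4.** *For every $t>0$, $\Pi_t$ is almost surely regular.*

**Proof.** Consider the countably many determinants formed from $n$ of the gradients $\nabla Q_\alpha$. At a belief $\pi$ that is not regular they all vanish, but one of them is not identically zero on $\pi\oplus\mathbb R^n$. By analyticity, that determinant or one of its iterated derivatives, say $\psi$, satisfies $\psi(\pi)=0$ and $\nabla\psi(\pi)\ne0$. It therefore suffices to show that
$$E=\{\psi(\Pi_t)=0,\ |\nabla\psi(\Pi_t)|>2b\}$$
is a null event for each smooth $\psi$ and each $b>0$.

By (2.2) and path continuity, as $\varepsilon\to0$,
$$\psi(\Pi_t)=\psi(\Pi_{t-\varepsilon})+\nabla\psi(\Pi_{t-\varepsilon})\cdot(W_t-W_{t-\varepsilon})+o_P(\sqrt\varepsilon).$$
Given $\mathcal F_{t-\varepsilon}$, the sum of the first two terms is Gaussian. On $\{|\nabla\psi(\Pi_{t-\varepsilon})|>b\}$, it falls within $\eta\sqrt\varepsilon$ of zero with conditional probability at most $\eta/b$. Letting $\varepsilon\to0$ gives $\mathbb P(E)\le\eta/b$ for every $\eta>0$. *Q.E.D.*

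### A.3 Proof of Theorem 3

Let $\pi$ and $\pi'$ be regular beliefs with the same signature. By Lemma A1, $F_\pi=F_{\pi'}\circ O$ for an orthogonal matrix $O$. By (A.1), $\ell=\ell\circ O$ almost everywhere, and Lemma A3(b) gives
$$F_\pi=F_{\pi'}. \tag{A.3}$$
The set of regular beliefs is $\sigma$-compact and $\mathsf s$ is continuous. A continuous function on this set that is constant on the level sets of $\mathsf s$ is therefore a Borel function of $\mathsf s$.

*Part (i).* Put $f^y(\pi)=Q(\pi\oplus y)$. By (A.3) and Lemma A4, each process $Y^y_t=f^y(\Pi_t)$ is adapted to $\mathcal G_t$. By Lemma A3(a), the vectors $\nabla f^y(\pi)$ span $\mathbb R^n$ at every $\pi\in\mathcal S$. A partition of unity then yields points $y_l$ and smooth maps $a_l:\mathcal S\to\mathbb R^n$, with locally finite supports, such that $\sum_la_l(\nabla f^{y_l})^\top=I$. By (2.2),
$$dW_t=\sum_la_l(\Pi_t)\big[dY^{y_l}_t-\mathcal Lf^{y_l}(\Pi_t)\,dt\big]. \tag{A.4}$$

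Substitute (A.4) into (2.1). The belief then solves a stochastic differential equation with smooth coefficients, driven by time and by the observed semimartingales $Y^{y_l}$. Only finitely many of these are involved on any compact subset of $\mathcal S$. Up to the exit time from such a set, the solution is unique and is the limit of Picard iterates, which depend only on $\Pi_0$ and past prices. The exit times increase to infinity as the sets exhaust $\mathcal S$. Hence $\Pi$ is adapted as claimed. So is $W$, by (A.4), and so is $X=W+\int\bar h(\Pi)\,ds$.

*Part (ii).* It suffices to show that (A.3) implies $\pi=\pi'$. If $n=d-1$, then $\pi'=\pi\oplus w$ for some $w$. This $w$ is a period of $F_\pi$, so it is zero.

If pricing is linear, write $F$ for the common response function. The identity
$$\sum_jc_j\,[q_j-F(x)]\,e^{h_j\cdot x}=0\qquad\text{for all }x$$
holds for $c=\pi$ and for $c=\pi'$. Choose $u$ and label the states so that $h_1\cdot u>\dots>h_d\cdot u$. The identity also holds for $c=\pi/\pi^1-\pi'/\pi'^1$, whose first coordinate is zero. Suppose $c\ne0$, and let $j>1$ be its first nonzero coordinate. Set $x=su$, divide by $e^{sh_j\cdot u}$ and let $s\to\infty$. We obtain $c_j(q_j-q_1)=0$, a contradiction. Hence $\pi=\pi'$.

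Finally, $\Pi_0=\lim_{t\downarrow0}\Pi_t$ is $\mathcal G_0$-measurable, so part (i) gives $\mathcal G_t=\mathcal F_t$. *Q.E.D.*

## Appendix B. Identification (Section 3.2)

### B.1 Proof of Theorem 4

By Theorem 3, the price generates the agent's filtration in each economy. We can therefore define $(\Pi,W)$ and $(\Pi',W')$ on one probability space, as adapted functions of the same price path. Both $W$ and $W'$ are Brownian motions in the price filtration. The signature is computed from the path, so $\mathsf s(\Pi_t)=\mathsf s'(\Pi'_t)$.

*Step 1. The response functions agree.* Fix $t\in(0,T]$. Both beliefs are almost surely regular. Lemma A1 gives $n'=n$ and $F_{\Pi_t}=F'_{\Pi'_t}\circ O_t$ for an orthogonal $O_t$. By (A.1), $\ell=\ell'\circ O_t$ almost everywhere. Lemma A3(b) shows that at most one orthogonal matrix has this property, so $O_t$ is a nonrandom constant.

Rotate the signals of the second economy so that this matrix is the identity. By continuity, almost surely,
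$$f^y(\Pi_t)=f'^y(\Pi'_t)\qquad\text{for all }t\le T\text{ and }y\in\mathbb R^n. \tag{B.1}$$

*Step 2. The innovations agree.* Differentiating (B.1) in $y$ shows that $\nabla f^y(\Pi_t)=\nabla f'^y(\Pi'_t)$, and likewise for second derivatives. Comparing the martingale parts in (B.1) gives
$$\nabla f^y(\Pi_t)\cdot d(W_t-W'_t)=0\qquad\text{for all rational }y.$$
These gradients span $\mathbb R^n$. So $W-W'$ has zero quadratic variation, and $W=W'$.

We record a consequence. Let $\phi$ be real-analytic on $\mathcal S\times\mathcal S'$, and suppose that $\phi(\Pi_t,\Pi_t')=0$ for all $t$. The coefficient of $dW$ in this process is the gradient at zero of $x\mapsto\phi(\Pi_t\oplus x,\Pi'_t\oplus x)$, and it must vanish. Repeating the argument, all higher derivatives vanish too. Hence, almost surely,
$$\phi(\Pi_t\oplus x,\Pi'_t\oplus x)=0\qquad\text{for all }t\text{ and }x. \tag{B.2}$$

*Step 3. The forecasts agree up to a constant.* Compare the drifts in (B.1). The second-order terms cancel, so the function
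$$\phi_y(\pi,\pi')=\big(\mathcal Bf^y+\bar h\cdot\nabla f^y\big)(\pi)-\big(\mathcal B'f'^y+\bar h'\cdot\nabla f'^y\big)(\pi')$$
vanishes along $(\Pi_t,\Pi'_t)$. By (B.2), $\phi_y(\Pi_t\oplus x,\Pi'_t\oplus x)=0$ for all $x$. This holds almost surely for all rational $y$, and then for all $y$ by continuity.

Fix a path and a date. Write $\pi=\Pi_t$, $\pi'=\Pi'_t$ and $F=F_\pi=F'_{\pi'}$. For a fixed $z\in\mathbb R^n$, take $y=z-x$. Both gradients in $\phi_y(\pi\oplus x,\pi'\oplus x)$ then equal $\nabla F(z)$. Let $\pi(z)$ be the unnormalized vector with coordinates $\pi^je^{h_j\cdot z}$. By homogeneity,
$$(\mathcal Bf^{z-x})(\pi\oplus x)=\sum_{i,j}e^{(h_i-h_j)\cdot x}\;b_{ij}\,\pi^ie^{h_j\cdot z}\,\frac{\partial Q}{\partial\pi^j}(\pi(z)).$$
The same formula holds in the second economy. It follows that
$$x\longmapsto\big[\bar h(\pi\oplus x)-\bar h'(\pi'\oplus x)\big]\cdot\nabla F(z)$$
is a finite linear combination of real exponentials $e^{\mu\cdot x}$.

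This function is also bounded, because each forecast lies in a polytope. It is therefore constant: along a line that separates the exponents, any nonzero exponent would cause unbounded growth in one direction. The vectors $\nabla F(z)$ span $\mathbb R^n$, so
$$\bar h'(\pi'\oplus x)=\bar h(\pi\oplus x)+c\qquad\text{for all }x, \tag{B.3}$$
where $c$ does not depend on $x$.

*Step 4. Conclusion.* We have $\bar h(\pi\oplus x)=\nabla_x\ln\sum_j\pi^je^{h_j\cdot x}$. Integrating (B.3) from zero gives
$$\sum_{j=1}^{d'}\pi'^je^{h'_j\cdot x}=\sum_{j=1}^d\pi^je^{(h_j+c)\cdot x}.$$
Distinct exponentials are linearly independent, and all the weights are positive. Hence $d'=d$ and, after relabeling, $h'_j=h_j+c$ and $\pi'=\pi$. Two finite sets differ by at most one translation, so neither $c$ nor the labeling depends on the path or the date. This proves (i) and (iii).

Comparing the drifts in (2.1) now gives $\Pi_t(\Lambda'-\Lambda)=0$. By (B.2),
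$$\sum_i\Pi_t^ie^{h_i\cdot x}(\lambda'_{ij}-\lambda_{ij})=0\qquad\text{for all }x\text{ and }j,$$
which proves (ii). The first claim of (iv) is (B.1). The set $\Pi_t\oplus\mathbb R^n$ equals $\mathcal S$ when $n=d-1$, and it always spans $\mathbb R^d$ linearly. This gives the second claim. *Q.E.D.*

### B.2 Proof of Proposition 5

Quadratic covariations are limits in probability of sums over partitions. By passing to subsequences that converge almost surely under both laws, we obtain one measurable function of the price path that equals the date-$T$ signature in both economies. The laws are not mutually singular, so Lemma A4 provides regular beliefs with $\mathsf s(\pi)=\mathsf s'(\pi')$.

By Lemma A1, $n'=n$, and after a rotation $F_\pi=F'_{\pi'}$. That is, $ND'=N'D$, where
$$D=\sum_j\pi^je^{h_j\cdot x},\qquad N=\sum_jq_j\pi^je^{h_j\cdot x},$$
and $D',N'$ are defined likewise.

The vectors $h_j$ and $h_j'$ generate a group isomorphic to some $\mathbb Z^m$. The four sums can thus be viewed as Laurent polynomials in $m$ variables. These form a unique factorization domain whose units are the monomials.

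We claim that $N$ and $D$ are coprime. Adding a multiple of $D$ to $N$, we may assume that every $q_j$ is nonzero. Suppose that a common divisor $G$ is not a monomial. Its Newton polytope in $\mathbb R^m$ then has an edge. Choose a linear form that is maximized exactly on this edge and is otherwise generic. The *initial form* of a polynomial is the sum of its terms that maximize this linear form. Initial forms are multiplicative.

The initial form of $D$ is supported on an edge of its own Newton polytope. By hypothesis, that edge contains only two exponents, say $h_i$ and $h_j$. The initial form of $G$ therefore divides both
$$\pi^ie^{h_i\cdot x}+\pi^je^{h_j\cdot x}\qquad\text{and}\qquad q_i\pi^ie^{h_i\cdot x}+q_j\pi^je^{h_j\cdot x}.$$
Since $q_i\ne q_j$, it divides a monomial. This is impossible, because it has at least two terms. The claim follows, and $N'$ and $D'$ are coprime for the same reason.

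Hence $(N',D')$ is a monomial multiple of $(N,D)$. After relabeling, $d'=d$, $h'_j=h_j+c$ and $q'_j=q_j$. Rotations and translations of $h$ leave all brackets unchanged, so $\Psi$ is the same in both economies. *Q.E.D.*

## Appendix C. Returns and Discrete Time (Section 4)

### C.1 Proof of Proposition 6

The function $\ln Q$ satisfies Assumption 2. Let $F_\pi$ and $\ell$ now refer to $\ln Q$, and put $G_\pi(x)=F_\pi(x)+\beta\cdot x$. The martingale part of $dR_t$ is $\nabla G_{\Pi_t}(0)\cdot dW_t$. The proper brackets of $G_\pi$ at $x$ depend only on $\pi\oplus x$. As in Section 2.2, returns therefore determine the proper brackets of $G_{\Pi_t}$ at zero.

Fix $\pi$ and drop it from the notation. We first show that $H_G(x)=\mathbb R^n$ for almost every $x$. If $w\cdot\nabla G$ vanished identically for some $w\ne0$, the bounded function $F$ would be affine in the direction $w$, hence constant in it. This contradicts Lemma A3(a). So for almost every $x$, the vector $v=\nabla G(x)$ lies in one of the open cones $C_j$.

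Take such a point $x$ that is also generic for $G$. Let $x'$ be a nearby point of its $G$-class, so that $v'=\nabla G(x')\in C_j$. By Lemma A1,
$$G(x+sv)-G(x)=G(x'+sv')-G(x')\qquad\text{for all }s.$$
Since $F$ is bounded, $\beta\cdot v=\beta\cdot v'$. Letting $s\to\infty$ in what remains and using (A.1), we get $F(x)=F(x')$.

Thus, on an open set, $F$ is locally a smooth function of finitely many brackets of $G$. By the chain rule, so is every bracket of $F$. Hence $H_F\subset H_G$ on that set, and Lemma A3(c) shows that $H_G$ has maximal dimension $n$. The proof of Lemma A4 now shows that, for each $t>0$, the gradients of the brackets of $G_{\Pi_t}$ at zero almost surely span $\mathbb R^n$.

Consider two beliefs $\pi,\pi'$ with this spanning property, possibly from different economies. Suppose that $G_\pi$ and $G'_{\pi'}$ have the same proper brackets at zero. Apply Lemma A1 and separate the linear terms from the bounded ones. This gives
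$$F_\pi(v)-\ln Q(\pi)=F'_{\pi'}(Ov)-\ln Q'(\pi')\qquad\text{for all }v.$$
Take the radial limits (A.1) and then their maximum. With $\bar q=\max_{j\in\mathcal V}q_j$, we obtain $Q(\pi)/\bar q=Q'(\pi')/\bar q'$.

So $P_t/\bar q$ is a measurable function of past returns, and this function is the same in any two economies with the same law of returns. It remains to apply Theorem 4 to $Q/\bar q$ and $Q'/\bar q'$. *Q.E.D.*

### C.2 Proof of Theorem 7

Given the current belief $\pi$, the next belief in the economy with period $\Delta$ has mean $\pi e^{\Delta\Lambda}$. If $x$ is the signal, the $j$-th coordinate moves by $\pi^j[h_j-\bar h(\pi)]\cdot x+O(\Delta+|x|^2)$. The covariance of the increment is thus $\Delta$ times that of (2.1), up to $O(\Delta^{3/2})$, and its fourth moment is $O(\Delta^2)$. These bounds are uniform on the closed simplex and on bounded sets of parameters.

Equation (2.1) has Lipschitz coefficients on the simplex. The diffusion approximation theorem (Ethier and Kurtz, 1986, Section 7.4) therefore shows that $\Pi^\Delta$ converges in law to $\Pi$ whenever the parameters and the initial laws converge.

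*Part (i).* By Theorem 3 and path continuity, $\Pi_t$ is a function of $(P_s)_{s\le t}$. Given $\varepsilon>0$, choose dates $t_i\le t$ and a bounded continuous $\Phi$ with
$$\mathbb E|\Pi_t-\Phi(P_{t_1},\dots,P_{t_m})|^2<\varepsilon.$$
By weak convergence, the same inequality holds in the economy with period $\Delta$ when $\Delta$ is small. The conditional expectation has no larger error.

*Part (ii), Step 1. Stationary moments are analytic in $\theta$.* The method is in the spirit of Han and Marcus (2006). Let $\xi_t^j$ be the log-likelihood ratio of state $j$ against state $d$, so that $\xi^d_t=0$. Given $M_t=i$, the vector $(\xi^j_t)_{j<d}$ is normal with covariance $J$ and mean $J_{\cdot i}-\frac12\operatorname{diag}J$, where $J_{\cdot d}=0$. The update $\Pi_t^j\propto(\Pi_{t-1}A)_je^{\xi^j_t}$ does not otherwise involve $J$.

Fix a moment, and let $m_L(\theta)$ be its value when the economy starts from the uniform prior at date $-L$. Two copies of $M$ can be coupled at a geometric rate. Once they receive the same signals, their beliefs merge at a geometric rate, since $A$ contracts Hilbert's projective metric. So $m_L$ converges to the stationary moment. Locally uniformly in real $\theta$, we have $|m_{L+1}-m_L|\le C\kappa^L$ for some $\kappa<1$.

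Now let $\theta$ range over a small complex neighborhood of $\theta_0\in\Theta$. The normal densities extend holomorphically and are dominated by one integrable function. Suppose that the coordinates of a complex vector $\pi$ have arguments in an interval of small length $\eta$, which we may center at zero. For the real matrix $A_0=(a_{ij})$, the tangent of the argument of $(\pi A_0)_j$ is an average of the tangents of the arguments of the $\pi^i$. The weights are proportional to $a_{ij}\operatorname{Re}\pi^i$, so they are uniformly comparable across $j$. The new arguments therefore lie in an interval of length $\kappa_1\eta$, with $\kappa_1<1$.

Replacing $A_0$ by $A$ changes the arguments by $O(|A-A_0|)$, and multiplying by $e^{\xi^j}$ does not change them. On a small enough neighborhood, the spread of the arguments thus never exceeds $\eta$. The normalizing sums do not vanish and the beliefs stay bounded. Hence $m_L$ is holomorphic on a neighborhood that does not depend on $L$, and it is bounded there by $C^{L+1}$.

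The two-constants theorem interpolates between this bound and the bound for real $\theta$. It shows that $m_{L+1}-m_L$ decays geometrically on a smaller complex neighborhood. The stationary moment is therefore real-analytic on $\Theta$.

*Step 2. Some Jacobian is not identically singular.* Suppose the contrary, so that every finite family of moments has rank less than $p$ everywhere on $\Theta$. Let $\mathcal K\subset\mathbb R^p$ be a closed cube of continuous-time parameters $\vartheta=(\Lambda,J,q)$, with positive switching rates, $J$ positive definite and $q_1<\dots<q_d$. The corresponding economy with period $\Delta$ has parameter $(e^{\Delta\Lambda},\Delta J,q)\in\Theta$.

Equation (2.1) has a unique invariant law when $M$ is ergodic (Chigansky, 2006), and with positive rates this law is carried by $\mathcal S$. If $\vartheta_\Delta\to\vartheta$, every limit of the stationary discrete economies is a stationary solution of (2.1), and so is the stationary economy $\vartheta$. Let $\Delta\to0$ through powers of $1/2$. Each continuous-time stationary moment at dyadic dates is then continuous on $\mathcal K$, and is the uniform limit of discrete-time moments.

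Prices are bounded, so these moments determine the law of the price. By Theorem 4, they separate the points of $\mathcal K$. By compactness, finitely many of them map each pair of opposite faces of $\mathcal K$ to disjoint sets. For small $\Delta$, the corresponding vector $\Phi$ of discrete-time moments does the same.

Choose smooth functions $\psi_1,\dots,\psi_p$ such that $\psi_i\circ\Phi$ equals $-1$ and $1$ on the two faces of the $i$-th pair. By the Poincaré–Miranda theorem, the image of $\psi\circ\Phi$ contains $[-1,1]^p$. But this smooth map has rank less than $p$ everywhere, so its image is null by Sard's theorem. This is a contradiction.

Hence some $p$ moments have a Jacobian determinant that is not identically zero. This determinant is real-analytic on the connected set $\Theta$, so its zero set is closed and null. *Q.E.D.*
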